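# Optimal First-Order Rates for SVM with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Campbell and Girolami proved that the indefinite SVM objective of Luss and d'Aspremont has a Lipschitz gradient, and deduced an $\mathcal O(1/k^2)$ error bound after $k$ gradient evaluations. We determine when a deterministic first-order method can do better. Fix the spectral range $[-\lambda,\Lambda]$ of the kernel, the class proportions, the box size $C$ and the ratio of the sample size $n$ to the kernel penalty $\rho$, and consider the worst-case error per sample over all $n$. Its decay changes at an explicit threshold $\lambda_c$. For $\lambda>\lambda_c$, the optimal rate is $\Theta(1/k^2)$ if the classes have unequal sizes and $\Theta(1/k^4)$ if they have equal sizes. For $\lambda=\lambda_c$ it is $\Theta(1/k^4)$ in both cases, and for $\lambda<\lambda_c$ the decay is exponential. Restarting Nesterov's method attains these rates. The lower bounds use kernels of size $\mathcal O(k^4)$ with two distinct eigenvalues, and hold even if each query returns the projections of a vector onto the eigenspaces of the kernel.

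## 1 Introduction

Similarity scores used for classification often produce a kernel matrix $K_0$ with negative eigenvalues, for which the SVM dual need not be concave. Luss and d'Aspremont [6] restore concavity by learning a positive semi-definite (PSD) proxy $K$ together with the classifier, at a price $\rho\|K-K_0\|_F^2$. Their problem has been solved by projected gradient and cutting plane methods [6], and by an exchange method [1].

Ying, Campbell and Girolami [13] showed that the resulting objective has a Lipschitz gradient, so Nesterov's method [10] converges at the rate $\mathcal O(1/k^2)$. This rate is optimal over all smooth convex problems. Indefinite SVM, however, is a very special one: its feasible set and linear term are prescribed, and its nonlinear term is a spectral function of a rank-one update of $K_0$. The general lower bounds therefore do not say whether the rate is optimal here.

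We show that the answer depends on two quantities absent from the bound in [13]: the most negative eigenvalue of $K_0$ and the class imbalance. Let $-\lambda I\preceq K_0\preceq\Lambda I$ with $\lambda\ge0$ and $\Lambda>0$. Let $1\le n_-\le n_+$ be the class sizes, $n=n_-+n_+$, and $C$ the SVM trade-off parameter. Define

$$
r=\frac{nC^2}{4\rho},\qquad \theta=\frac{n_+-n_-}{n},\qquad \lambda_c=r\,\frac{n_-}{n_+},\qquad H=C^2\Lambda^3,
$$

$$
\sigma=\min\{(\lambda-\lambda_c)_+,\ \theta\lambda_c\},\qquad \delta=(\lambda_c-\lambda)_+ .
$$

Under the scaling assumption (4) below, the best worst-case error of a deterministic method after $k$ queries has order

$$
\rho\Lambda\left[\frac{\sigma}{k^2}+\frac{H}{k^4}\exp\Big(-\Theta\big(k\sqrt{\delta/H}\big)\Big)\right]. \tag{1}
$$

The upper bound holds for all $k$ and $n$. The lower bound requires $\delta/r$, $H/(rk^2)$ and $k^4/n$ to be at most a small constant. For example, when $\lambda\ge2\lambda_c$, expression (1) has order

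$$
\frac{\Lambda C^2(n_+-n_-)}{k^2}+\frac{\rho C^2\Lambda^4}{k^4},
$$

whereas the worst-case bound from [13] has order $\Lambda C^2n/k^2$. Thus the number of samples in the $1/k^2$ term can be replaced by the *difference* of the class sizes, and by nothing of smaller order.

One inequality drives both bounds. It says that the objective is curved in every direction, in proportion to the squared norm of the current classifier. For the upper bound, we show that weak curvature at a solution confines that solution to a small region. For the lower bound, we hide a solution in such a region and use the curvature to convert distance into error.

Section 2 recalls the formulation and specifies the query model. Section 3 proves the curvature inequality and the resulting error bounds. Section 4 gives the algorithm, the lower bound and a comparison with earlier work.

## 2 Indefinite SVM and the Query Model

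Let $y\in\{\pm1\}^n$ be the labels, $Y=\mathrm{diag}(y)$, and $e$ the all-ones vector. Write $I_\pm=\{i:y_i=\pm1\}$, with $|I_\pm|=n_\pm$. For a symmetric matrix $M$, let $M_+$ be its projection onto the PSD cone. The problem of [6] is to maximize the concave function

$$
f(\alpha)=\min_{K\succeq0}\Big\{e^\top\alpha-\tfrac12\alpha^\top YKY\alpha+\rho\|K-K_0\|_F^2\Big\} \tag{2}
$$

subject to $y^\top\alpha=0$ and $0\le\alpha\le C$. We denote the optimal value by $f^*$. The inner minimizer is $K(\alpha)=(K_0+Y\alpha\alpha^\top Y/(4\rho))_+$, see [6].

It is convenient to rescale. Put $\beta=1/(2\sqrt\rho)$, $c=C\beta$, $u=\beta\alpha$ and $A=YK_0Y$. Decompose

$$
A+uu^\top=P_u-N_u,\qquad P_u=(A+uu^\top)_+ .
$$

Substituting $K(\alpha)$ into (2) gives $f(\alpha)=\rho\|K_0\|_F^2-4\rho F(u)$, where

$$
F(u)=\tfrac14\|P_u\|_F^2-\beta e^\top u,\qquad \nabla F(u)=P_uu-\beta e. \tag{3}
$$

The gradient formula is [13, Theorem 1]. We minimize the convex function $F$ over

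$$
\mathcal Q=\{u:\ y^\top u=0,\ 0\le u\le c\}.
$$

Since $r=nc^2$, all $u,w\in\mathcal Q$ satisfy

$$
\|u\|^2\le r,\qquad \|u-w\|^2\le r,\qquad 0\preceq P_u\preceq(\Lambda+r)I,\qquad 0\preceq N_u\preceq\lambda I.
$$

As in [13, Theorem 2], nonexpansiveness of the projection gives

$$
\|P_uu-P_ww\|\le\|uu^\top-ww^\top\|_F\|u\|+(\Lambda+r)\|u-w\|.
$$

Hence $\nabla F$ is Lipschitz on $\mathcal Q$ with constant $L=\Lambda+3r$.

**Scaling.** Throughout, $B\ge1$ is a number such that

$$
n_+\le Bn_-,\qquad \lambda+r\le B\Lambda,\qquad BC^2\Lambda r\ge1. \tag{4}
$$

Every choice of parameters satisfies (4) for some $B$. In the theorems and proofs, the constants in $\lesssim$, $\gtrsim$ and $\mathcal O(\cdot)$ depend only on $B$. We will repeatedly use the consequences

$$
r/B\le\lambda_c\le r,\qquad L\lesssim\Lambda,\qquad 1/r\lesssim C^2\Lambda,\qquad C\Lambda\gtrsim1,\qquad H\gtrsim r.
$$

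**Queries.** A method knows $y,C,\rho,\lambda,\Lambda$. It adaptively queries $k$ points $\alpha\in\mathbb R^n$, which need not be feasible, receives $f(\alpha)$ and $\nabla f(\alpha)$, and returns a feasible $\hat\alpha$. Define

$$
\mathcal E_k=\inf_{\text{deterministic methods}}\ \ \sup_{-\lambda I\preceq K_0\preceq\Lambda I}\big(f^*-f(\hat\alpha)\big).
$$

Our lower bound allows stronger *spectral queries*. Such a query returns the eigenvalues of $A$, with multiplicities, and the projection of $u$ onto each eigenspace. This determines $\varphi(K_0)Y\alpha$ for every function $\varphi$. It also determines $f(\alpha)$ and $\nabla f(\alpha)$: the matrix $A+uu^\top$ acts in a known way on the span of these projections, and agrees with $A$ on its orthogonal complement.

The following lemma explains the value of $\lambda_c$. Let $\bar u\in\mathcal Q$ equal $c$ on $I_-$ and $cn_-/n_+$ on $I_+$, and put $s(u)=c\,e^\top(\bar u-u)$.

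**Lemma 1.** *Every $u\in\mathcal Q$ satisfies $s(u)\ge0$, $\|u\|^2\le(1+\theta)\lambda_c$ and*

$$
\|u-\bar u\|^2=\|u\|^2-\lambda_c+\frac n{n_+}s(u). \tag{5}
$$

*Proof.* The entries of $u$ sum to $e^\top u/2$ on each class. Hence $e^\top u\le2cn_-=e^\top\bar u$, and $\|u\|^2\le c\,e^\top u\le2c^2n_-=(1+\theta)\lambda_c$. Moreover, $\|\bar u\|^2=\lambda_c$ and

$$
2\langle u,\bar u\rangle=\frac n{n_+}c\,e^\top u=2\lambda_c-\frac n{n_+}s(u).
$$

Expanding the square gives (5). $\square$

Thus $\lambda_c$ is the smallest squared norm of a maximizer of $e^\top u$ over $\mathcal Q$.

## 3 Growth of the Objective Function

Define

$$
q(u)=u^\top P_uu,\qquad D(u,w)=F(u)-F(w)-\langle\nabla F(w),u-w\rangle .
$$

The quantity $4\rho\,q(u)=\alpha^\top YK(\alpha)Y\alpha$ is the squared norm of the classifier in the feature space of the proxy kernel. It bounds the curvature of $F$ from below, even along the null space of $P_u$.

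**Lemma 2.** *For $u,w\in\mathcal Q$ and $h=u-w$,*

$$
D(u,w)=\tfrac14\|P_u-P_w\|_F^2+\tfrac12\langle P_w,N_u\rangle_F+\tfrac12h^\top P_wh, \tag{6}
$$

*where all three terms are nonnegative. Furthermore,*

$$
q(w)\|h\|^2\le(4\Lambda+2\lambda+6r)\,D(u,w). \tag{7}
$$

*Proof.* We have

$$
wh^\top+hu^\top=uu^\top-ww^\top=P_u-P_w-N_u+N_w. \tag{8}
$$

Take the inner product with $P_w$ and use $P_wN_w=0$. This gives

$$
2\langle P_ww,h\rangle+h^\top P_wh=\langle P_w,P_u-P_w\rangle_F-\langle P_w,N_u\rangle_F .
$$

Substitution into $D(u,w)=\frac14\|P_u\|_F^2-\frac14\|P_w\|_F^2-\langle P_ww,h\rangle$ proves (6).

Multiplying (8) on the left by $P_w^{1/2}$ yields

$$
P_w^{1/2}wh^\top=P_w^{1/2}(P_u-P_w)-P_w^{1/2}N_u-P_w^{1/2}hu^\top .
$$

Take Frobenius norms and use $N_u^2\preceq\lambda N_u$ to obtain

$$
\sqrt{q(w)}\,\|h\|\le\sqrt{\Lambda+r}\,\|P_u-P_w\|_F+\sqrt{\lambda\langle P_w,N_u\rangle_F}+\sqrt{r\,h^\top P_wh}.
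$$

By Cauchy–Schwarz and (6), the square of the right-hand side is at most $(4(\Lambda+r)+2\lambda+2r)D(u,w)$. $\square$

Lemma 2 alone gives no uniform rate, because $q$ can vanish at a minimizer. The next proof shows that a minimizer with small $q$ lies within distance about $\sqrt\sigma$ of $\bar u$.

**Theorem 1.** *Assume (4). Let $u^*$ be any minimizer of $F$ over $\mathcal Q$, let $u\in\mathcal Q$, and put $\varepsilon=F(u)-F(u^*)$. Then*

$$
\|u-u^*\|^2\lesssim\sigma+C\Lambda\sqrt\varepsilon, \tag{9}
$$

$$
\delta\,\|u-u^*\|^2\lesssim C^2\Lambda^2\varepsilon. \tag{10}
$$

*Proof.* Write $h=u-u^*$, $q^*=q(u^*)$, $g=P_{u^*}u^*$ and $d(u)=\|u-\bar u\|$. Note that $\|g\|^2\le(\Lambda+r)q^*\lesssim\Lambda q^*$. By optimality, $\varepsilon$ is the sum of the two nonnegative terms $D(u,u^*)$ and $\langle\nabla F(u^*),h\rangle$.

We estimate the terms on the right of (5). Since $\langle\nabla F(u^*),\bar u-u^*\rangle\ge0$,

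$$
\varepsilon\ge\langle\nabla F(u^*),u-\bar u\rangle=\langle g,u-\bar u\rangle+s(u)/C.
$$

Consequently,

$$
s(u)\le C\varepsilon+C\|g\|\,d(u). \tag{11}
$$

Next, $P_u\succeq A+uu^\top$ implies $q(u)\ge\|u\|^2(\|u\|^2-\lambda)$, so

$$
\|u\|^2-\lambda\le2q(u)/\lambda_c\qquad\text{whenever }\|u\|^2\ge\lambda_c/2. \tag{12}
$$

Together with $\|u\|^2\le(1+\theta)\lambda_c$, this shows that $\|u\|^2-\lambda_c\le\sigma+2q(u)/\lambda_c$ on all of $\mathcal Q$. Insert this and (11) into (5), use $n/n_+\le2$, and absorb the term linear in $d(u)$. The result is

$$
d(u)^2\lesssim\sigma+q(u)/r+C\varepsilon+C^2\Lambda q^*.
$$

By (6),

$$
q(u)\le2q^*+2h^\top P_{u^*}h+r\|P_u-P_{u^*}\|_F\le2q^*+4\varepsilon+2r\sqrt\varepsilon .
$$

Using $1/r\lesssim C^2\Lambda$ and $C\lesssim C^2\Lambda$, and then specializing to $u=u^*$, we get

$$
d(u)^2\lesssim\sigma+C^2\Lambda q^*+\sqrt\varepsilon+C^2\Lambda\varepsilon,\qquad d(u^*)^2\lesssim\sigma+C^2\Lambda q^*. \tag{13}
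$$

To prove (9), put $E=C\Lambda\sqrt\varepsilon$. We may assume $E<\|h\|^2$, so that $E\le r\lesssim\Lambda$. Then $C^2\Lambda\varepsilon=E^2/\Lambda\lesssim E$ and $\sqrt\varepsilon\lesssim E$. Also, (7) gives $C^2\Lambda q^*\lesssim E^2/\|h\|^2\le E$. Now (9) follows from (13) and $\|h\|\le d(u)+d(u^*)$.

For (10), suppose $\delta>0$, so that $\sigma=0$. Applying (5), (11) and (13) at $u^*$ gives

$$
\lambda_c-\|u^*\|^2\le2s(u^*)\le2C\|g\|\,d(u^*)\lesssim C^2\Lambda q^*.
$$

If $\|u^*\|^2<\lambda_c/2$, the left-hand side is at least $\delta/2$. Otherwise we add (12) at $u^*$. In both cases $\delta\lesssim C^2\Lambda q^*$, and (7) finishes the proof. $\square$

## 4 Optimal Rates for Smooth Optimization Algorithms

We first turn Theorem 1 into a convergence rate by a standard restart argument [7, 11], using a doubling schedule as in [2]. We then construct kernels that give the matching lower bound.

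### 4.1 Restarted Smooth Optimization Method

Let $\mathrm{SMM}(u,\ell)$ denote the output of Nesterov's smooth optimization method for $F$ on $\mathcal Q$, started at $u\in\mathcal Q$ with prox-function $\frac12\|\cdot-u\|^2$ and stopped after $\ell$ gradient evaluations. By [10, Theorem 2], as applied in [13, Section 4.2], this point is feasible and

$$
F(\mathrm{SMM}(u,\ell))-F(u^*)\le4L\|u-u^*\|^2/\ell^2. \tag{14}
$$

Table 1 describes the restarted method. In it, $b_0$ is a sufficiently large constant depending only on $B$.

| **Restarted Smooth Optimization Method (RSMM)** |
|---|
| 1. Given a budget $k$, choose $u\in\mathcal Q$ and the largest $J$ with $2^{J+1}-1\le\lceil k/2\rceil$. |
| 2. For $j=0,\dots,J$, set $u\leftarrow\mathrm{SMM}(u,2^j)$. |
| 3. If $\delta>0$, put $\ell=\lceil b_0\sqrt{H/\delta}\rceil$ and repeat $u\leftarrow\mathrm{SMM}(u,\ell)$ a total of $\lfloor k/(2\ell)\rfloor$ times. |
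| 4. Return $\hat\alpha=u/\beta$. |

Table 1: The restarted method.

**Theorem 2.** *Assume (4). There is $b_1>0$, depending only on $B$, such that for every $k\ge1$ and every $-\lambda I\preceq K_0\preceq\Lambda I$, RSMM uses at most $k$ gradients and satisfies*

$$
f^*-f(\hat\alpha)\lesssim\rho\Lambda\left[\frac\sigma{k^2}+\frac H{k^4}\exp\big(-b_1k\sqrt{\delta/H}\big)\right].
$$

*Proof.* Let $\varepsilon_j$ be the error in $F$ after round $j$ of Step 2, and put $X_j=\sqrt{\Lambda\sigma}/2^j$ and $W_j=C\Lambda^2/4^j$. By (9) and (14), there is $b=b(B)\ge1$ such that, for $j\ge1$,

$$
\varepsilon_j\le b\big(X_j^2+W_j\sqrt{\varepsilon_{j-1}}\big).
$$

Since $\varepsilon_0\le4Lr\lesssim W_0^2$, we can choose $b'=b'(B)\ge25b^2$ with $\varepsilon_0\le b'W_0^2$. If $\varepsilon_{j-1}\le b'(X_{j-1}^2+W_{j-1}^2)$, then

$$
\varepsilon_j\le b\big(X_j^2+\sqrt{b'}\,W_j(2X_j+4W_j)\big)\le5b\sqrt{b'}\,(X_j^2+W_j^2)\le b'(X_j^2+W_j^2).
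$$

By induction and $2^J\ge k/8$, we obtain $\varepsilon_J\lesssim\Lambda\sigma/k^2+\Lambda H/k^4$.

If $\delta>0$, then $\sigma=0$. By (10) and (14), each round of Step 3 multiplies the error by at most $\mathcal O(H/(\delta\ell^2))$, which is at most $1/2$ for large $b_0$. Since $H/\delta\ge H/r\gtrsim1$, we have $\ell\lesssim\sqrt{H/\delta}$. There are at least $k/(2\ell)-1$ rounds, which gives the exponential factor. Finally, errors in $f$ are $4\rho$ times errors in $F$. $\square$

The same argument improves the guarantee for the simplified projected gradient method (SPGM) of [13], with no change to the algorithm. With step size $1/(\Lambda+4r)$, SPGM is monotone, and $\ell^2$ of its steps satisfy the bound (14) by [13, Theorem 3]. Grouping its iterations into blocks of length $4^j$ gives

$$
f^*-f(\alpha_k)\lesssim\rho\Lambda\big(\sigma/k+H/k^2\big).
$$

For balanced classes, therefore, the rate $1/k^2$ needs no acceleration.

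### 4.2 Lower Bound for First-Order Methods

We use the resisting oracle of Nemirovski and Yudin [8] and the second-difference recurrence behind Nesterov's worst-case quadratic [9]. The task is to realize this recurrence with a function of the form (3) on the fixed set $\mathcal Q$. We prescribe the minimizer first and then build a kernel around it. Assume that

$$
\delta\le\kappa r,\qquad k^2\ge\frac H{\kappa r},\qquad n\ge\frac{k^4}\kappa, \tag{15}
$$

where $\kappa>0$ is sufficiently small in terms of $B$. None of the implied constants below depends on $\kappa$.

**Parameters.** Set

$$
\omega=\max\Big\{\frac1k,\ 32\sqrt{\frac\delta H}\Big\},\qquad m=2k,\qquad z=\Big\lfloor\frac{H\omega^2}{256c^2}\Big\rfloor,\qquad t=\Big\lfloor\frac{\sigma/c^2+z}{4Bm}\Big\rfloor .
$$

By (15), $H\omega^2\lesssim\kappa r$. In view of (4), this implies that

$$
\omega^2,\qquad (C\Lambda\omega)^2,\qquad \Lambda\omega^2/r,\qquad C\Lambda^2\omega^2/r\qquad\text{are all }\mathcal O(\kappa). \tag{16}
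$$

Also, $H\omega^2/c^2=nH\omega^2/r$ satisfies $k^2/\kappa\lesssim H\omega^2/c^2\lesssim\kappa n$. For small $\kappa$ we therefore have $\omega\le1$ and

$$
1\le z\le\frac{n_-}2,\qquad c^2z\ge\frac{H\omega^2}{512}\ge2\delta,\qquad t\ge2(k+2),\qquad c^2mt\gtrsim\sigma+H\omega^2. \tag{17}
$$

Partition $I_-=S\cup Z$ with $|Z|=z$, and put $p=|S|/n_+\in[1/(2B),1]$. Since $\sigma/c^2\le\theta n=n_+-n_-$,

$$
mt\le\frac{n_+-|S|}{4B}\le\frac{n_-}4\le|S|,\qquad c^2mt\le\frac r{4B}\le\frac\Lambda4. \tag{18}
$$

Partition $I_+=T\cup U$ with $|T|=mt$. By (18), $|T|\le|S|\le|U|$. Split $T$ into blocks $T_1,\dots,T_m$ of size $t$, and choose disjoint blocks $S_1,\dots,S_m\subseteq S$ of the same size.

Call unit vectors $w_j,w_j'$, $1\le j\le m$, *admissible* if $w_j$ is supported on $T_j$, $w_j'$ is supported on $S_j$, and each has entries that sum to zero and are at most $\sqrt{2/t}$ in absolute value. These vectors will be hidden from the method. They are orthonormal, and orthogonal to the four-dimensional space $V_0$ of vectors constant on each of $S,Z,T,U$. Let $V$ be the span of $V_0$ and all the $w_j,w_j'$.

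**The minimizer.** For $0\le j\le m+1$, let $x_j$ be proportional to $\cosh((m+\frac12-j)\omega)$, normalized by $x_1=cp\sqrt{t/8}$. Put

$$
\mu=\sinh^2(\omega/2)\in[\omega^2/4,\ \omega^2],\qquad \zeta_j=(x_{j-1}-x_{j+1})/4.
$$

The addition formulas give $x_{m+1}=x_m$ and, for $1\le j\le m$,

$$
x_{j-1}-2x_j+x_{j+1}=4\mu x_j,\qquad 0\le\zeta_j\le\omega x_j,\qquad x_1\exp(-m\omega)\le x_j\le x_1. \tag{19}
$$

Let $u_0\in V_0$ take the values $c$, $0$, $cp/2$ and $cp(1+|T|/(2|U|))$ on $S$, $Z$, $T$ and $U$, respectively. Define

$$
u^*=u_0+\sum_{j=1}^mx_jw_j,\qquad R=\|u^*\|^2,\qquad a=\frac{\Lambda+R}{1+\mu}.
$$

The numbers $R$ and $a$ do not depend on the choice of admissible vectors.

**Lemma 3.** *We have $u^*\in\mathcal Q$ and $R\le\lambda$. In particular, $\Lambda/2\le a\lesssim\Lambda$.*

*Proof.* The entries of $u^*$ sum to $c|S|$ on each class. On $T$ they lie in $[0,cp]$, because $x_1\sqrt{2/t}=cp/2$. On $U$ they are equal, nonnegative and sum to at most $c|S|\le c|U|$. Hence $u^*\in\mathcal Q$.

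The mean of $u^*$ on $I_+$ is $cp$, and the squared deviations from this mean sum to at most $c^2|T|+c^2|T|^2/(4|U|)\le2c^2|T|$. Using $1+p\le n/n_+$, the definition of $t$ and (17), we find

$$
R\le c^2|S|(1+p)+2c^2|T|\le\lambda_c-c^2z+\tfrac12(\sigma+c^2z)\le\lambda_c+\sigma-\delta\le\lambda.\qquad\square
$$

**The kernel.** For a number $\gamma$ to be chosen, let $v_0\in V_0$ equal $\gamma$ on $S$, $2\beta/a$ on $Z$, and $-\mu u_0$ on $I_+$. Define

$$
\pi_0=v_0+\tfrac14(x_0-x_1)(w_1'-w_1),\qquad \pi_j=\tfrac12\big(w_j+w_j'-w_{j+1}+w_{j+1}'\big)\quad(1\le j<m).
$$

These vectors are nonzero and pairwise orthogonal, and $\|\pi_j\|=1$ for $j\ge1$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(\pi_0,\dots,\pi_{m-1})\oplus V^\perp$, and set

$$
A=a(\Pi+\mu I)-RI=\Lambda I-a(I-\Pi),\qquad K_0=YAY. \tag{20}
$$

The eigenvalues of $K_0$ are $\Lambda$ and $\Lambda-a=a\mu-R$, the latter with multiplicity $m+4$. By Lemma 3, $-\lambda I\preceq K_0\preceq\Lambda I$.

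**Lemma 4.** *There is a choice of $\gamma$, independent of the admissible vectors, for which $u^*$ minimizes $F$ over $\mathcal Q$ and*

$$
F(u)-F(u^*)\gtrsim\Lambda\omega^2\|u-u^*\|^2\qquad\text{for all }u\in\mathcal Q .
$$

*Proof.* We first compute $\Pi u^*$. Consider

$$
v=\pi_0+\sum_{j=1}^{m-1}\frac{x_j-x_{j+1}}2\,\pi_j=v_0-\mu\sum_{j=1}^mx_jw_j+\sum_{j=1}^m\zeta_jw_j',
$$

where the second equality follows from (19) and $x_{m+1}=x_m$. In particular, $v=-\mu u^*$ on $I_+$. With $R_+=\sum_{i\in I_+}(u_i^*)^2\le r$, we have

$$
\langle v,u^*\rangle=\gamma c|S|-\mu R_+,\qquad \|v\|^2=\gamma^2|S|+\Gamma,\qquad \Gamma:=\sum_j\zeta_j^2+\frac{4\beta^2z}{a^2}+\mu^2R_+ .
$$

By (18) and (19), the first term of $\Gamma$ is at most $\omega^2c^2mt/8\le\Lambda\omega^2/32$. The second is at most $16c^2z/(C\Lambda)^2\le\Lambda\omega^2/16$. The third is $\mathcal O(\kappa)\Lambda\omega^2$. Thus $\Gamma\le\Lambda\omega^2/8$.

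We choose $\gamma$ so that $\langle v,u^*\rangle=\|v\|^2$, that is,

$$
\gamma(c-\gamma)|S|=\Gamma+\mu R_+ .
$$

This equation does not depend on the admissible vectors. Its right-hand side is $\mathcal O(\Lambda\omega^2)=\mathcal O(\kappa r)$, while $c^2|S|\gtrsim r$. It therefore has a root $\gamma\in[0,c/2]$, and this root satisfies

$$
\gamma/c\lesssim\Lambda\omega^2/r. \tag{21}
$$

Hence $\gamma^2|S|\lesssim\Lambda^2\omega^4/r=\mathcal O(\kappa)\Lambda\omega^2$. Writing $\nu=\|v\|^2$ and using (17) for the lower bound, we conclude that

$$
\Lambda\omega^2\lesssim4\beta^2z/a^2\le\nu\le\Lambda\omega^2/4\le\Lambda\mu. \tag{22}
$$

The vector $u^*-v$ lies in $V$. It is orthogonal to $\pi_j$ for $j\ge1$, since $\langle u^*,\pi_j\rangle=(x_j-x_{j+1})/2$. It is orthogonal to $v$ by the choice of $\gamma$, and hence also to $\pi_0$. Therefore $\Pi u^*=v$.

Next we compute the gradient. The vectors $v$ and $u^*-v$ are orthogonal eigenvectors of $A$; both are nonzero on $Z$. Their span is invariant under $M=A+u^*u^{*\top}$, and in the corresponding orthonormal basis $M$ restricts to

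$$
\begin{pmatrix}\Lambda+\nu&\sqrt{\nu(R-\nu)}\\ \sqrt{\nu(R-\nu)}&a\mu-\nu\end{pmatrix}.
$$

The first diagonal entry is positive, and the determinant equals $a(\Lambda\mu-\nu)$, which is nonnegative by (22). So $M$ and $M_+$ agree on this plane, and

$$
g:=P_{u^*}u^*=Mu^*=a(v+\mu u^*).
$$

It follows that $g=0$ on $I_+$ and $g=2\beta$ on $Z$. The entries of $\sum_j\zeta_jw_j'$ are at most $\omega c/2$ in absolute value. For $i\in S$, (16) and (21) thus give

$$
g_i/\beta\le Ca\,(\gamma/c+\mu+\omega/2)\lesssim C\Lambda^2\omega^2/r+C\Lambda\omega=\mathcal O(\sqrt\kappa),
$$

so $g_i\le2\beta$ for small $\kappa$.

The vector $\nabla F(u^*)+\beta y=g-\beta(e-y)$ therefore vanishes outside $S$ and is nonpositive on $S$, where $u^*$ is at its upper bound. For $u\in\mathcal Q$ we have $y^\top(u-u^*)=0$, and hence $\langle\nabla F(u^*),u-u^*\rangle\ge0$. This proves that $u^*$ is optimal and that $F(u)-F(u^*)\ge D(u,u^*)$. Finally, $q(u^*)=\langle g,u^*\rangle\ge a\nu\gtrsim\Lambda^2\omega^2$ by (22), and (7) gives the claimed growth. $\square$

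To keep the hidden minimizer inside the box, we need the following standard fact.

**Lemma 5.** *A subspace $W\subseteq\mathbb R^t$ of dimension at least $t/2$ contains a unit vector whose entries are at most $\sqrt{2/t}$ in absolute value.*

*Proof.* An extreme point of $W\cap[-1,1]^t$ has at least $\dim W$ entries equal to $\pm1$. Otherwise some nonzero vector of $W$ would vanish on all those entries, and a small multiple of it could be added or subtracted. Normalize such an extreme point. $\square$

**Theorem 3.** *For every $B\ge1$ there is $\kappa>0$ with the following property. Assume (4) and (15). For every deterministic method making $k$ spectral queries, there is a kernel $-\lambda I\preceq K_0\preceq\Lambda I$ on which its output satisfies*

$$
f^*-f(\hat\alpha)\gtrsim\rho\Lambda\left[\frac\sigma{k^2}+\frac H{k^4}\exp\big(-128k\sqrt{\delta/H}\big)\right].
$$

*The kernel has two distinct eigenvalues and differs from $\Lambda I$ by a matrix of rank $2k+4$. In particular, the same lower bound holds for $\mathcal E_k$.*

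*Proof.* Let $u^1,\dots,u^k$ be the rescaled queries and $u^{k+1}$ the rescaled output. We choose admissible vectors while the method runs. After seeing $u^i$, for $i\le k$, choose $w_i,w_i'$ orthogonal to $u^1,\dots,u^i$. After seeing the output, choose all $w_j,w_j'$ with $j>k$ orthogonal to $u^1,\dots,u^{k+1}$. Each vector is subject to at most $k+2\le t/2$ linear conditions, including the zero-sum condition, so Lemma 5 makes these choices possible.

With this rule, $u^i$ is orthogonal to $w_j,w_j'$ for all $j\ge i$. Hence, for $i\le k$,

$$
\Pi u^i=u^i-\mathrm{proj}_{V_{i-1}}u^i+\sum_{j=0}^{i-1}\frac{\langle u^i,\pi_j\rangle}{\|\pi_j\|^2}\,\pi_j,
$$

where $V_{i-1}$ is the span of $V_0$ and the $w_j,w_j'$ with $j<i$. The right-hand side involves only vectors already chosen at query $i$. The eigenvalues of (20) and their multiplicities are fixed in advance. We can therefore answer the query with $\Pi u^i$ and $u^i-\Pi u^i$, and all answers agree with the final kernel.

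The output is orthogonal to $w_{k+1},\dots,w_{2k}$. By (17) and (19),

$$
\|u^{k+1}-u^*\|^2\ge\sum_{j>k}x_j^2\ge kx_1^2\exp(-4k\omega)\gtrsim(\sigma+H\omega^2)\exp(-4k\omega).
$$

Lemma 4 now gives

$$
f^*-f(\hat\alpha)\gtrsim\rho\Lambda\omega^2(\sigma+H\omega^2)\exp(-4k\omega).
$$

The theorem follows because $1\le k\omega\le1+32k\sqrt{\delta/H}$ and $\sigma\delta=0$. $\square$

### 4.3 Comparison with Earlier Work and Complexity

The two theorems take a simple form when the Lipschitz constant $\Lambda+4r$ of [13] is held fixed as the sample grows.

**Corollary 1.** *Fix $C,\Lambda,r>0$, $\lambda\ge0$ and a rational $\theta\in[0,1)$, so that $\rho=nC^2/(4r)$ and $\lambda_c=r(1-\theta)/(1+\theta)$. As $k\to\infty$, the supremum of $\mathcal E_k/n$ over all $n$ compatible with $\theta$ behaves as in Table 2, with constants depending on the fixed parameters.*

| | $\lambda<\lambda_c$ | $\lambda=\lambda_c$ | $\lambda>\lambda_c$ |
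|---|---|---|---|
| Balanced, $\theta=0$ | $\exp(-\Omega(k))$ | $\Theta(1/k^4)$ | $\Theta(1/k^4)$ |
| Imbalanced, $\theta>0$ | $\exp(-\Omega(k))$ | $\Theta(1/k^4)$ | $\Theta(1/k^2)$ |

Table 2: Worst-case error per sample. The analysis of [13] gives $\mathcal O(1/k^2)$ in every cell.

*Proof.* Assumption (4) holds with $B$ independent of $n$, and $\rho/n$ is constant. Theorem 2 gives the upper bounds. For $\lambda\ge\lambda_c$ we have $\delta=0$, so (15) holds for all large $k$ with a suitable $n=\mathcal O(k^4)$, and Theorem 3 applies. Finally, $\sigma>0$ exactly when $\lambda>\lambda_c$ and $\theta>0$. $\square$

For every $\lambda$, Theorem 2 shows that

$$
\mathcal O\Big(1+\sqrt{\rho\Lambda\sigma/\varepsilon}+\Lambda(\rho C^2/\varepsilon)^{1/4}\Big)
$$

gradients suffice for accuracy $\varepsilon$ in $f$, compared with $\mathcal O(\sqrt{\rho\Lambda r/\varepsilon})$ in [13]. The cost of an iteration is unchanged. We know of no earlier published improvement of the dimension-free first-order rate for general indefinite $K_0$, or of a published oracle lower bound for (2). The approach of [13] was later used for a related kernel learning model in [5], again with rate $1/k^2$.

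For PSD $K_0$, Luss and d'Aspremont [6] observed that (2) is the ordinary SVM dual with a quartic penalty. Lemma 2 measures how much of the curvature of that penalty survives the projection onto the PSD cone. The exponent $4$ is known for general smooth functions with quartic growth [7, 11], and also appears for convex quartic forms [2]. Those results assume a growth or conditioning property. Here the growth is derived from the spectrum and the labels, and the hard functions are themselves indefinite SVM objectives.

For the ordinary SVM dual, Wang and Lin [12] proved linear convergence with an instance-dependent error-bound constant. Gladin and Ibodova [3] sharpen such bounds by converting the linear cost of leaving a box constraint into quadratic growth. Our use of (5) and (11) is related to that idea. Hough and Vavasis [4] obtain a linear rate independent of $n$ for a strongly concave perturbation of the dual. Our results concern the unperturbed objective (2).

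The lower bound is a statement about queries in high dimension. It does not conflict with the cutting plane method of [6], whose iteration bound grows with $n$. Nor does it cover methods that use whole kernel matrices for more than answering queries, such as the exchange method of [1].

## 5 Conclusion

With the parameters fixed as in Corollary 1, the $1/k^2$ rate of Ying, Campbell and Girolami is optimal among deterministic first-order methods exactly when the classes are imbalanced and the kernel may have eigenvalues below $-nC^2n_-/(4\rho n_+)$. In every other case, restarting the same algorithm gives $1/k^4$ or better. The exponent $4$ is optimal at the threshold, and for balanced classes above it. We have not proved matching lower bounds for randomized methods or outside the range (15), in particular when $n$ is much smaller than $k^4$ or $\lambda$ is far below $\lambda_c$.
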